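\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pair}{\langle\LL,{}^*\rangle}

\begin{document}

\title{On the complexity of minimizing sets of graded attribute
implications over finite residuated lattices with hedges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of replacing a finite set of graded if-then rules by an
equivalent set with the fewest rules. A polynomial-time solution is known when
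the rules are interpreted using globalization. We determine the complexity of
the problem for every finite residuated lattice, linearly ordered or not, and
every idempotent truth-stressing hedge. If the idempotent degrees satisfy three
explicit conditions, a minimal set can be computed in polynomial time.
Otherwise, its size is NP-hard to approximate within some constant factor
greater than one. For finite chains on which the hedge has $r$ non-zero
idempotent fixed points, the best polynomial-time approximation ratio grows as
$\Theta(\log r)$ unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

If-then rules between sets of attributes appear as functional dependencies in
databases, as definite Horn clauses in logic, and as attribute implications in
formal concept analysis. Many sets of rules describe the same dependencies, and
one usually wants a description with as few rules as possible. For ordinary
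rules, Maier~\cite{Maier} showed how to find one in polynomial time, and
Guigues and Duquenne~\cite{GD} described a canonical one.

This paper concerns \emph{graded attribute implications}~\cite{BV}, i.e., rules
\[
\{{}^{a_1\!}/y_1,\dots,{}^{a_m\!}/y_m\}\I\{{}^{b_1\!}/z_1,\dots,{}^{b_n\!}/z_n\}
\]
whose attributes carry degrees from a residuated lattice $\LL$. Their meaning
depends on a unary operation ${}^*$ on $\LL$ called a hedge. Under the smallest
hedge, the globalization, a rule applies only if its antecedent is fully
satisfied. Under other hedges it also applies to partly satisfied antecedents,
so one rule can do the work of several.

Vychodil~\cite{Vy14} gave a criterion of minimality and a polynomial-time
minimization algorithm for finite $\LL$ with globalization. He showed that his
arguments fail for other hedges and left that case open. For general hedges,
his later papers~\cite{Vy15a,Vy15b} give a polynomial-time construction of
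equivalent non-redundant sets whose antecedents form systems of
pseudo-intents. The construction preserves minimality, but it need not make a
non-minimal set minimal. Konecny's recent algorithm~\cite{Ko} computes minimal
sets from data and again assumes globalization. We know of no published
classification of the complexity of minimization for other hedges.

We give such a classification for all finite $\LL$ and all hedges. The
join-irreducible idempotent fixed points of ${}^*$ form a poset $J$, and their
position in $\LL$ induces a second relation $\prec$ on $J$. We call $\pair$
\emph{tame} if these two relations avoid three configurations. Our main result,
Theorem~\ref{th:main}, says that minimization takes polynomial time for tame
pairs and is NP-hard, even approximately, for each of the other pairs. The tame
pairs include those of~\cite{Vy14} and all finite \L ukasiewicz chains with any
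hedge. On chains, tameness reduces to counting idempotents. In general it does
not. There are tame pairs in which $J$ is an arbitrarily long chain, there are
hard hedges on Boolean algebras, and hedges with isomorphic algebras of fixed
points can lie on opposite sides of the dichotomy.

Several of our tools have known ancestors. Our pseudo-models adapt the
pseudo-intents of~\cite{GD} and their version with background
implications~\cite{St}. Elimination of nest points is an established technique
for $\beta$-acyclic hypergraphs, see, e.g.,~\cite{BCM}. The contrast between
acyclic and cyclic systems of marginal counts is known from the consistency of
bags~\cite{AK}, and Lemma~\ref{le:tri} is a gap variant of the hardness of
three-way tables~\cite{DO}.

Section~\ref{sec:prelim} fixes the notation and states the results we quote.
The new results are proved in Section~\ref{sec:results}.

\section{Preliminaries}\label{sec:prelim}

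Throughout, $\LL=\langle L,\wedge,\vee,\otimes,\to,0,1\rangle$ is a
\emph{finite residuated lattice} with $0\ne1$. Thus, $L$ is a lattice with
bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and
$a\otimes b\le c$ iff $a\le b\to c$. We write $ab$ for $a\otimes b$.
Multiplication distributes over joins, and $ab\le a$. An element $e$ is
\emph{idempotent} if $ee=e$; then $ea=e$ for all $a\ge e$. Products and joins
of idempotents are idempotent.

A \emph{hedge} is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$,
$(a\to b)^*\le a^*\to b^*$, and $a^{**}=a^*$. Its set of fixed points, denoted
by $K$, contains $0$ and $1$ and is closed under $\vee$ and $\otimes$, and
$a^*$ is the greatest element of $K$ below $a$. Conversely, every such subset
of $L$ defines a hedge. \emph{Globalization} has $K=\{0,1\}$ and the identity
has $K=L$.

Let $Y$ be a finite set of attributes. For $\LL$-sets $A,B\in L^Y$ and
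$a\in L$, the expressions $A\cup B$, $A\cap B$, $aA$, $a\to A$, and
$A\subseteq B$ are understood componentwise. Subsets of $Y$ are identified with
$\{0,1\}$-valued $\LL$-sets. A \emph{formula} (graded attribute implication) is
an expression $A\I B$, and a \emph{theory} is a set of formulas. Put
$S(A,M)=\bigwedge_{y}(A(y)\to M(y))$. An $\LL$-set $M$ is a \emph{model} of
$A\I B$ if $S(A,M)^*\le S(B,M)$. Since $k\le S(A,M)$ iff $kA\subseteq M$, this
means that
\begin{equation}\label{eq:model}
kA\subseteq M\ \text{ implies }\ kB\subseteq M\qquad\text{for all }k\in K.
\end{equation}

The set $\Mod(T)$ of models of a theory $T$ is closed under intersections. The
least model containing $A$ is denoted by $[A]$; the brackets always refer to
$T$. It can be computed in polynomial time by applying~\eqref{eq:model}
repeatedly. By~\eqref{eq:model}, if $M$ is a model and $k\in K$, then $k\to M$
is a model. Taking $M=[kA]$, we obtain
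\begin{equation}\label{eq:mult}
k[A]\subseteq[kA]\ \text{ for }k\in K,\qquad
e[eA]=e[A]\ \text{ for idempotent }e\in K.
\end{equation}

Two theories are \emph{equivalent} if they have the same models or, which is
the same~\cite{BV}, prove the same formulas. If $T'$ is equivalent to $T$ and
$A\I B\in T'$, then $B\subseteq[A]$. Let $\mu(T)$ be the least number of
formulas in a theory equivalent to $T$. We call $T$ \emph{minimal} if
$|T|=\mu(T)$. The input of the minimization problem consists of $Y$ and $T$.

\begin{theorem}[quoted results]\label{th:known}\mbox{}
\begin{enumerate}
\item[\rm(i)] {\rm(\cite{BK}, see also \cite{BB})} Suppose that a non-empty
$0/1$ matrix has no submatrix which is, up to permutations, the incidence
matrix of a cycle of length at least $3$. Then it has a column such that the
rows with $1$ in that column form a chain in the componentwise order.
\item[\rm(ii)] {\rm(\cite{Pe})} There are constants $\kappa$ and $\eta>0$ with
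the following property. Given disjoint $t$-element sets $U_1,U_2,U_3$ and
triples from $U_1\times U_2\times U_3$ such that each element occurs in at
least one and at most $\kappa$ of them, it is NP-hard to distinguish whether
the maximum number of disjoint triples is $t$ or at most $(1-\eta)t$.
\item[\rm(iii)] {\rm(\cite{Jo})} For sets of size at most $r$, the greedy
algorithm approximates the minimum set cover within $1+\ln r$.
\item[\rm(iv)] {\rm(\cite{CC})} There is a constant $C_0$ such that, for every
sufficiently large $\Delta$, it is NP-hard to approximate the minimum
dominating set in graphs of maximum degree at most $\Delta$ within
$\ln\Delta-C_0\ln\ln\Delta$.
\end{enumerate}
\end{theorem}

\section{Results}\label{sec:results}

We first describe the structure on which the classification depends. Let $R$ be
$L$ or $K$. A \emph{prime of $R$} is a non-zero idempotent of $R$ which is not
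the join of two strictly smaller elements of $R$.

\begin{lemma}\label{le:prime}
Every idempotent of $R$ is a join of primes of $R$. If $p$ is a prime of $R$
and $p\le a\vee b$ with $a,b\in R$, then $p\le a$ or $p\le b$.
\end{lemma}
\begin{proof}
Powers decrease, so there is $n$ such that $a^n$ is idempotent for all $a$. If
an idempotent $e$ equals $a\vee b$ with $a,b<e$ in $R$, then
$e=(a\vee b)^{2n}\le a^n\vee b^n\le e$. The first claim follows by induction,
$0$ being the empty join. In the second claim, $p=pa\vee pb$. Hence
$p=pa\le a$ or $p=pb\le b$.
\end{proof}

The primes of $K$ are called \emph{types}. Let $J$ be the poset of types, let
$r=|J|$, and put $\dn e=\{f\in J\mid f\le e\}$. For a type $e$, let
$\bar e=\bigvee\{k\in K\mid e\nleq k\}$. For a prime $p$ of $L$, let $\hat p$
be the product of all $k\in K$ with $p\le k$. By Lemma~\ref{le:prime} and the
idempotency of $p$, every $k\in K$ satisfies
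\begin{equation}\label{eq:bar}
k\le\bar e\ \text{ iff }\ e\nleq k,\qquad\qquad
p\le k\ \text{ iff }\ \hat p\le k.
\end{equation}
In particular, $e\nleq\bar e$. Moreover, $\hat p$ is a type: it is idempotent
because $p\le\hat p\hat p$, and it is join-irreducible in $K$ by
Lemma~\ref{le:prime}.

\begin{definition}\label{def:tame}
For distinct types $f$ and $e$, we put $f\prec e$ if there are primes $p\le q$
of $L$ with $\hat p=f$ and $\hat q=e$. (This implies $f<e$.) The pair $\pair$
is \emph{tame} if the following conditions hold.
\begin{enumerate}
\item[(T1)] For each type $e$, there is at most one $f\prec e$.
\item[(T2)] $J$ has no \emph{crown}, i.e., no types
$m_1,\dots,m_s,g_1,\dots,g_s$ with $s\ge3$ such that $m_i\le g_j$ iff
$j\equiv i$ or $j\equiv i+1\pmod s$.
\item[(T3)] If $f\prec e_1$, $f\prec e_2$, and $e_1\ne e_2$, then $e_1$ and
$e_2$ lie in different connected components of the comparability graph of
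$J\setminus\dn f$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:indep}
The three conditions are independent. Let $\otimes$ be $\wedge$ in each of the
following cases.

(a) The lattice $0<p_1,p_2<p_1\vee p_2<1$ with the identity violates only (T1).

(b) Let $L$ be the Boolean algebra of subsets of $\{1,\dots,6\}$, and let $K$
consist of all unions of the sets $\{1\}$, $\{2\}$, $\{3\}$, $\{1,3,4\}$,
$\{1,2,5\}$, $\{2,3,6\}$. These six sets are the types, and they form a crown.
Since $\prec$ is empty, only (T2) fails. The same $\LL$ is tame both with
globalization and with the identity.

(c) Let $L$ be the lattice $0<p<q_1,q_2<1$ with $q_1,q_2$ incomparable, and let
$K=\{0,p,q_1,1\}$. The types are $p<q_1<1$, and $\hat q_2=1$. The only
instances of $\prec$ are $p\prec q_1$ and $p\prec1$, so only (T3) fails. In
contrast, if $K$ is a maximal chain of a finite Boolean algebra, the pair is
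tame. Hence tameness is not determined by $\langle K,\vee,\otimes\rangle$.
\end{example}

We now fix a theory $T$ and derive a criterion of minimality which does not
require tameness.

\begin{definition}\label{def:pm}
Let $e$ be a type. An $\LL$-set $M$ is \emph{$e$-local} if $e\to M=M$ and
$k\to M\in\Mod(T)$ for all $k\in K$ with $e\nleq k$. Recursively, $P$ is a
\emph{pseudo-model of type $e$} if $P$ is $e$-local, $P\notin\Mod(T)$, and
$[Q]\subseteq P$ for every pseudo-model $Q\subsetneq P$ of type $e$. An
$\LL$-set $A$ \emph{refutes} $P$ if $A\subseteq P$ and $[A]\nsubseteq P$. A set
$\mathcal A\subseteq L^Y$ is \emph{refuting} if every pseudo-model of every
type is refuted by a member of $\mathcal A$.
\end{definition}

The type of a pseudo-model $P$ is unique, being the least $k\in K$ with
$k\to P=P$. Intersections of $e$-local sets are $e$-local, and $e\to[A]$ is an
$e$-local model for each $A$.

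\begin{lemma}\label{le:local}
Let $M$ be $e$-local.
\begin{enumerate}
\item[\rm(i)] If $eZ\subseteq M$, then $Z\subseteq M$.
\item[\rm(ii)] If $Z\subseteq M$, then $\bar e[Z]\subseteq M$.
\item[\rm(iii)] If $B\subseteq[A]$ and $M$ is not a model of $A\I B$, then
$A\subseteq M$ and $B\nsubseteq M$.
\item[\rm(iv)] If $M\notin\Mod(T)$, there is a pseudo-model $Q\subseteq M$ of
type $e$ with $e[Q]\nsubseteq M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from $e\to M=M$, and (ii) holds because $\bar e\to M$ is a
model containing $Z$. For (iii), take $k\in K$ with $kA\subseteq M$ and
$kB\nsubseteq M$. Then $k\to M$ contains $A$ but not $[A]$, so it is not a
model of $T$. Hence $e\le k$, and (i) gives $A\subseteq M$. For (iv), either
$M$ is a pseudo-model or it violates the recursive condition. In both cases,
some pseudo-model $Q\subseteq M$ of type $e$ has $[Q]\nsubseteq M$, and (i)
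applies.
\end{proof}

By (i), every pseudo-model $P$ of type $e$ satisfies $e[P]\nsubseteq P$. The
next lemma uses the maximality argument familiar from associated primes in
commutative algebra.

\begin{lemma}\label{le:max}
If $T'$ is a theory and $\Mod(T')\setminus\Mod(T)$ is non-empty, then this set
has a member which is $e$-local for some type $e$.
\end{lemma}
\begin{proof}
Let $M$ be a maximal member. For $k\in K$, the set $k\to M$ is a model of $T'$
containing $M$, so it equals $M$ or is a model of $T$. The set
$\{k\in K\mid k\to M=M\}$ contains $1$, is upward closed in $K$, and is closed
under products. Hence it is $\{k\in K\mid e\le k\}$ for an idempotent
$e\in K$. We have $e\ne0$, since $0\to M=Y$ is a model of $T$. If $e=a\vee b$
with $a,b<e$ in $K$, then $M=(a\to M)\cap(b\to M)\in\Mod(T)$, which is false.
Thus $e$ is a type and $M$ is $e$-local.
\end{proof}

\begin{lemma}\label{le:refute}
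If $A$ refutes a pseudo-model $P$ of type $e$, then $e[A]=e[P]$, and $A$
refutes no other pseudo-model of type $e$.
\end{lemma}
\begin{proof}
Let $M$ be either $e\to[A]$ or a pseudo-model of type $e$ refuted by $A$. The
set $P\cap M$ is $e$-local and contains $A$ but not $[A]$. Every pseudo-model
$Q\subsetneq P\cap M$ of type $e$ has $[Q]\subseteq P$ and $[Q]\subseteq M$.
Hence $P\cap M$ is a pseudo-model of type $e$. If it were strictly contained in
$P$, we would get $[A]\subseteq[P\cap M]\subseteq P$. Therefore $P\subseteq M$.

The second choice of $M$ gives uniqueness, by symmetry. The first gives
$[P]\subseteq e\to[A]$, whence $e[P]\subseteq e[A]\subseteq e[P]$.
\end{proof}

\begin{theorem}\label{th:cover}
The antecedents of any theory equivalent to $T$ form a refuting set.
Conversely, if $\mathcal A$ is refuting, then $\{A\I[A]\mid A\in\mathcal A\}$
is equivalent to $T$.
\end{theorem}
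\begin{proof}
The first claim follows from Lemma~\ref{le:local}(iii). Let $T'$ be the theory
in the second claim. By~\eqref{eq:mult}, $\Mod(T)\subseteq\Mod(T')$. Suppose
the inclusion is strict. Lemmas~\ref{le:max} and~\ref{le:local}(iv) give a
model $M$ of $T'$ and a pseudo-model $Q\subseteq M$ of some type $e$ with
$e[Q]\nsubseteq M$. Let $A\in\mathcal A$ refute $Q$. Then $A\subseteq M$, so
$e[Q]=e[A]\subseteq[A]\subseteq M$, a contradiction.
\end{proof}

Call a set of pseudo-models \emph{compatible} if a single $\LL$-set refutes all
its members. This happens iff their intersection refutes them all, so
compatibility can be tested in polynomial time.

\begin{corollary}\label{co:crit}
The number $\mu(T)$ is the least number of compatible sets which cover all
pseudo-models. Hence $T$ is minimal iff no such cover has fewer than $|T|$
sets.\qed
\end{corollary}

\begin{example}
Take the three-element G\"odel chain with the identity and the non-redundant
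theory
\[
T=\bigl\{\{{}^{0.5\!}/y\}\I\{y\},\
\{z\}\I\{{}^{0.5\!}/y,{}^{0.5\!}/z\},\ \{\}\I\{{}^{0.5\!}/z\}\bigr\},
\]
which is one of the counterexamples in~\cite{Vy14}. Its pseudo-models are
$\{\}$, of type $0.5$, and $\{{}^{0.5\!}/y,{}^{0.5\!}/z\}$, of type $1$. Both
are refuted by $\{\}$, so $T$ is equivalent to the single formula
$\{\}\I\{y,{}^{0.5\!}/z\}$.
\end{example}

\begin{lemma}\label{le:compute}
There are at most $|T|$ pseudo-models of each type. They can be computed in
time polynomial in the size of the input and $|L|$.
\end{lemma}
\begin{proof}
The bound follows from Lemma~\ref{le:refute} and Theorem~\ref{th:cover}. Fix a
type $e$. For an antecedent $A$ of $T$, let $\sigma(A)$ be the least
$X\supseteq A$ such that
\begin{enumerate}
\item[(a)] $e\to X\subseteq X$;
\item[(b)] $kC\subseteq X$ implies $kD\subseteq X$, for $C\I D\in T$ and
$k\in K$ with $e\nleq k$;
\item[(c)] $C\subseteq X$ implies $[C]\subseteq X$, for antecedents $C$ of $T$
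with $e[C]\ne e[A]$.
\end{enumerate}
It is reached from $A$ by at most $|L||Y|$ enlargements. Conditions (a) and (b)
together say that $X$ is $e$-local.

Let $P$ be a pseudo-model of type $e$, and let $A$ be an antecedent of $T$
refuting it. By Lemma~\ref{le:refute}, $P$ satisfies (c). Thus $X=\sigma(A)$ is
contained in $P$, and so it is not a model. Take a pseudo-model $Q\subseteq X$
of type $e$ with $e[Q]\nsubseteq X$, and an antecedent $C$ of $T$ refuting $Q$.
Then $C\subseteq X$ and $e[C]=e[Q]\nsubseteq X$, so (c) forces $e[C]=e[A]$.
Hence $e[Q]=e[P]\nsubseteq P$, which excludes $Q\subsetneq P$. We conclude that
$P=\sigma(A)$. It remains to go through the sets $\sigma(A)$ in an order
extending inclusion and to test Definition~\ref{def:pm}.
\end{proof}

Our next goal is to solve the covering problem of Corollary~\ref{co:crit} for
tame pairs. We assume tameness until the end of the proof of
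Theorem~\ref{th:tame}, and we call $f$ the \emph{parent} of $g$ if $f\prec g$.

The \emph{profile} of $A\in L^Y$ is the map $g\mapsto g[A]$ on $J$. A
\emph{pattern} on a down-set $H\subseteq J$ is the restriction of a profile to
$H$. A pattern $\alpha$ on $\dn g$ satisfies $\alpha(h)=h\alpha(g)$ for
$h\le g$. For such $\alpha$, let $\PP(\alpha)$ be the set of pseudo-models of
type $g$ whose profiles extend $\alpha$. By Lemma~\ref{le:refute}, if $A$
refutes a member of $\PP(\alpha)$, then the profile of $A$ extends $\alpha$. If
$f\prec g$ and $Q$ is a pseudo-model of type $f$, we say that $X\in L^Y$
\emph{admits $Q$ at $g$} if $g[X\cap Q]=g[X]$.

\begin{definition}
A \emph{row} is a map $\rho$ on a down-set of $J$ whose restriction
$\rho|\dn g$ is a pattern for each $g$ in its domain. In a \emph{labelled row},
some of these $g$ carry one \emph{label} from $\PP(\rho|\dn g)$. The
\emph{entry} $X_g$ is the label at $g$ if there is one, and $\rho(g)$
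otherwise. A labelled row has a \emph{conflict at $g$} if it is defined at $g$,
the parent of $g$ exists and has a label $Q$, and $X_g$ does not admit $Q$
at~$g$.
\end{definition}

\begin{lemma}\label{le:glue}
The labels of a row without conflicts form a compatible set.
\end{lemma}
\begin{proof}
For $g$ in the domain of the row $\rho$, put $B_g=X_g\cap Q$ if $g$ has a
parent with a label $Q$, and $B_g=X_g$ otherwise. By~\eqref{eq:mult} and the
absence of conflicts, $g[B_g]=g[X_g]=\rho(g)$. Therefore
\begin{equation}\label{eq:B}
hB_g\subseteq\rho(h)\qquad\text{for all types }h\le g.
\end{equation}
Let $u_g$ be the join of all primes $q$ of $L$ with $\hat q=g$. By
Lemma~\ref{le:prime} and~\eqref{eq:bar}, $g=\bigvee_{h\le g}u_h$. We show that
$A=\bigcup_g u_gB_g$, with $g$ ranging over the domain of $\rho$, refutes every
label.

First, $\rho(g)\subseteq[A]$ by induction on $g$. Indeed, \eqref{eq:B} gives
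$gB_g\subseteq u_gB_g\cup\bigcup_{h<g}\rho(h)\subseteq[A]$, and thus
$\rho(g)=g[B_g]\subseteq[gB_g]\subseteq[A]$. Now let $Q$ be the label at $f$.
Since $\rho(f)=f[Q]\nsubseteq Q$, we get $[A]\nsubseteq Q$.

To obtain $A\subseteq Q$, it suffices by Lemma~\ref{le:local}(i) to prove
$fu_gB_g\subseteq Q$ for all $g$. As $fu_g$ is idempotent, we only need
$pB_g\subseteq Q$ for the primes $p\le fu_g$ of $L$. Such $p$ lies below a
prime $q$ with $\hat q=g$, so $h=\hat p$ satisfies $h\le f$ and $h\le g$. If
$h<f$, then $h\le\bar f$, and $pB_g\subseteq\rho(h)=h[Q]\subseteq Q$
by~\eqref{eq:B} and Lemma~\ref{le:local}(ii). If $h=f$, then $f=g$ or
$f\prec g$, and in both cases $B_g\subseteq Q$.
\end{proof}

The algorithm computes a lower bound on $\mu(T)$ by eliminating the types one
at a time, and then builds that many rows. The \emph{faces} of a down-set
$D\subseteq J$ are the sets $D\cap\dn e$ with $e\in J$. A \emph{demand} on $D$
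assigns a non-negative integer $d(\alpha)$ to each pattern $\alpha$ on a face
of $D$. A family of rows \emph{meets} $d$ if each $\alpha$ is extended by at
least $d(\alpha)$ of its members. A demand is \emph{sound} if, for every
refuting set $\mathcal A$, it is met by the profiles of the members of
$\mathcal A$, counted with multiplicity.

Let $D\ne\emptyset$. By (T2), Theorem~\ref{th:known}(i) applies to the matrix
of $\le$ with columns indexed by $D$ and rows by $J$. Thus $D$ has an element
such that the faces containing it form a chain. Faces are down-sets, so all
greater elements of $D$ share this property. Hence we can choose a
\emph{maximal} element $g$ of $D$ such that the faces containing $g$ are
\[
\dn g=H_1\subsetneq H_2\subsetneq\dots\subsetneq H_t.
\]

We start with $D=J$ and $d(\alpha)=|\PP(\alpha)|$. While $D\ne\emptyset$, we
choose $g$ as above and perform three steps. To \emph{raise} a value to $x$
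means to replace it by its maximum with $x$.
\begin{enumerate}
\item For $i=t-1,\dots,1$ and each pattern $\alpha$ on $H_i$, raise $d(\alpha)$
to $\sum_\beta d(\beta)$, where $\beta$ ranges over the patterns on $H_{i+1}$
extending $\alpha$. Then record $n(\alpha)=d(\alpha)$ for the patterns on
$\dn g$.
\item If $g$ has a parent $f$, form a bipartite graph $G_{g,\gamma}$ for each
pattern $\gamma$ on $\dn f$. Its left vertices are called \emph{slots}. Each
pattern $\alpha$ on $\dn g$ extending $\gamma$ contributes $n(\alpha)$ slots:
the members of $\PP(\alpha)$ and $n(\alpha)-|\PP(\alpha)|$ copies of
$\alpha(g)$. The right vertices are the members of $\PP(\gamma)$. A slot $X$ is
adjacent to $Q$ if $X$ admits $Q$ at $g$. If there are $s$ slots and a maximum
matching has $\nu$ edges, raise $d(\gamma)$ to
\begin{equation}\label{eq:match}
s+|\PP(\gamma)|-\nu.
\end{equation}
\item Put $D'=D\setminus\{g\}$. For a pattern $\alpha'$ on a face $H'$ of $D'$,
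put $d'(\alpha')=\max_H\sum_\alpha d(\alpha)$. Here $H$ ranges over the faces
of $D$ with $H\setminus\{g\}=H'$, and $\alpha$ over the patterns on $H$
extending $\alpha'$. Continue with $D'$ and $d'$.
\end{enumerate}
Values on a face never decrease while the face is present, so
$n(\alpha)\ge|\PP(\alpha)|$ in Step~2. At the end only the empty pattern
remains. We denote its demand by $\ell(T)$.

\begin{lemma}\label{le:lower}
We have $\ell(T)\le\mu(T)$, and the computation takes time polynomial in the
size of the input and $|L|$.
\end{lemma}
\begin{proof}
We show that all the demands are sound. The initial one is sound by
Lemma~\ref{le:refute}. Steps~1 and~3 preserve soundness because a profile
extends only one pattern on a given face.

Consider Step~2 and a refuting set $\mathcal A$. Assign to each pseudo-model a
member of $\mathcal A$ refuting it. This assignment is injective on each type.
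At least $n(\alpha)$ members of $\mathcal A$ have profiles extending $\alpha$,
so we can assign further such members to the remaining slots of $\alpha$. We
obtain injections of both sides of $G_{g,\gamma}$ into the members of
$\mathcal A$ whose profiles extend $\gamma$. Suppose that $A$ is the image of
both a slot $X$ of $\alpha$ and some $Q\in\PP(\gamma)$. Then
$gA\subseteq X\cap Q$, so
\[
\alpha(g)=g[gA]\subseteq g[X\cap Q]\subseteq g[X]=\alpha(g),
\]
and $X$ is adjacent to $Q$. The two images therefore share at most $\nu$
elements, which justifies~\eqref{eq:match}.

Soundness and Theorem~\ref{th:cover} give $\ell(T)\le\mu(T)$ and bound all
values by $|T|$. By induction, a pattern with a positive demand is a
restriction of the profile of a pseudo-model. Only these patterns need to be
stored, and there are at most $r^2|T|$ of them at each stage. The time bound
follows from Lemma~\ref{le:compute} and polynomial-time bipartite matching.
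\end{proof}

\begin{theorem}\label{th:tame}
If $\pair$ is tame, then $\mu(T)=\ell(T)$, and a minimal theory equivalent to
$T$ can be computed in time polynomial in the size of the input and $|L|$.
\end{theorem}
\begin{proof}
\emph{Building the rows.} We take $\ell(T)$ empty rows and undo the
eliminations in reverse order. Suppose that the rows have domains in
$D'=D\setminus\{g\}$ and meet $d'$, and let $d$ be the demand on $D$ after
Step~2. On the faces not containing $g$, the rows already meet $d$. For
$i=t,\dots,1$, we define some rows at $g$ so that the following holds after
round $i$: each pattern $\alpha$ on $H_i$ is extended by exactly $d(\alpha)$
rows, and no other rows are defined at $g$.

Let $c(\alpha)$ be the number of rows extending $\alpha$ before round $i$. It
is $0$ for $i=t$, and otherwise it is the sum $\sum_\beta d(\beta)$ from
Step~1. Thus $c(\alpha)\le d(\alpha)$. Fix a pattern $\alpha'$ on
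$H_i\setminus\{g\}$, and let $\alpha$ range over the patterns on $H_i$
extending it. By Step~3, at least $\sum_\alpha d(\alpha)$ rows extend
$\alpha'$. Exactly $\sum_\alpha c(\alpha)$ of them are defined at $g$. For each
$\alpha$, we can therefore give the value $\alpha(g)$ to $d(\alpha)-c(\alpha)$
of the others. This completes round $i$. After round $1$, the rows meet $d$.

When all eliminations are undone, each pattern $\alpha$ on each $\dn g$ is
extended by exactly $n(\alpha)$ rows. We attach the members of $\PP(\alpha)$ as
labels to distinct rows among them. For $f\prec g$ and each pattern $\gamma$ on
$\dn f$, we now have:
\begin{itemize}
\item[$(\ast)$] The number of rows extending $\gamma$ is at
least~\eqref{eq:match}. Their entries at $g$, where defined, are exactly the
slots of $G_{g,\gamma}$, and their labels at $f$ are exactly the members of
$\PP(\gamma)$.
\end{itemize}

\emph{Removing the conflicts.} We process the pairs $f\prec g$ so that
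$f\prec g$ comes before $f'\prec g'$ whenever $f'<f$. Let $C$ be the component
of $g$ in $J\setminus\dn f$. The \emph{$C$-part} of a row consists of the
values and labels it has on $C$. For each pattern $\gamma$ on $\dn f$, we
permute the $C$-parts of the rows extending $\gamma$. The $\nu$ slots covered
by a maximum matching of $G_{g,\gamma}$ go to the rows labelled by their
partners. The other $s-\nu$ slots go to rows with no label at $f$, of which
there are enough by $(\ast)$. The $C$-parts undefined at $g$ go to the
remaining rows. Afterwards, no row has a conflict at~$g$.

If $h\in C$, then $\dn h\subseteq C\cup\dn f$. If $h\notin C$, then
$\dn h\cap C=\emptyset$. Since we only exchange parts of rows which agree on
$\dn f$, the results are labelled rows again. Moreover, for each $h$, the
patterns on $\dn h$ together with their labels at $h$ are merely permuted.
Hence $(\ast)$ is preserved for all pairs.

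Let $f'\prec g'$ be a pair processed earlier. If $g'\notin C$, then
$f'\notin C$ and neither position is affected. If $f',g'\in C$, the two
positions move together. In the remaining case, $g'\in C$ and $f'\le f$. Here
$f'<f$ is excluded by the order of processing, and $f'=f$ by (T3). So no
conflict at $g'$ reappears.

We end with $\ell(T)$ rows without conflicts whose labels include all
pseudo-models. For each row which has labels, let $A$ be their intersection and
output $A\I[A]$. By Lemma~\ref{le:glue} and Theorem~\ref{th:cover}, the output
is equivalent to $T$. By Lemma~\ref{le:lower}, it is minimal and
$\mu(T)=\ell(T)$. All the steps take polynomial time.
\end{proof}

To prove hardness for the remaining pairs, we use one construction which works
over any $\pair$. It takes the following data:
\begin{itemize}
\item a finite set $\Omega$ and a positive integer $N$;
\item for each type $g$, a partition of $\Omega$ into \emph{$g$-blocks}; we
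call $g$ \emph{active} if there are at least two $g$-blocks, and we write
$b_g(\tau)$ for the $g$-block of $\tau$;
\item a finite set $\Sigma$ and $\LL$-sets $Z_\tau\in L^\Sigma$, for
$\tau\in\Omega$, such that for active $g$ the set $gZ_\tau$ depends only on
$b_g(\tau)$.
\end{itemize}
Let $Y$ be the disjoint union of $\Omega$, $\Sigma$, and $\{z_1,\dots,z_N\}$.
Extend $Z_\tau$ by zeros and put $Z_{\tau,c}=Z_\tau\cup\{z_c\}$. The theory $T$
consists of the formulas
\begin{align}
\{\tau\}\cup\bar g\,\Omega&\I g\,b_g(\tau)
 &&(\tau\in\Omega,\ g\in J),\label{eq:aux}\\
\{\tau\}\cup Z_{\tau,c}&\I\Omega
 &&(\tau\in\Omega,\ 1\le c\le N).\label{eq:mainf}
\end{align}

\begin{lemma}\label{le:yes}
If $\Omega'\subseteq\Omega$ intersects every block of every active type, then
$\mu(T)\le r|\Omega|+N|\Omega'|$.
\end{lemma}
\begin{proof}
Let $T'$ consist of all formulas~\eqref{eq:aux} and the
formulas~\eqref{eq:mainf} with $\tau\in\Omega'$. Suppose that $T'$ is not
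equivalent to $T$. By Lemmas~\ref{le:max} and~\ref{le:local}(iii), there are a
type $g$, a $g$-local model $M$ of $T'$, and $\tau,c$ such that
$\{\tau\}\cup Z_{\tau,c}\subseteq M$ and $\Omega\nsubseteq M$.
Lemma~\ref{le:local}(ii) gives $\bar g\Omega\subseteq M$. Hence
$b_g(\tau)\subseteq M$ by~\eqref{eq:aux} and Lemma~\ref{le:local}(i), and so
$g$ is active. Take $\tau'\in\Omega'\cap b_g(\tau)$. Then
$gZ_{\tau',c}=gZ_{\tau,c}\subseteq M$, so $\{\tau'\}\cup Z_{\tau',c}\subseteq M$.
This yields $\Omega\subseteq M$, a contradiction.
\end{proof}

A \emph{task} of type $g$ is a triple $\langle g,b,c\rangle$, where $g$ is
active, $b$ is a $g$-block, and $1\le c\le N$. An $\LL$-set $A$ \emph{serves}
the task if
\begin{enumerate}
\item[(S1)] $gA$ coincides with $gZ_{\tau,c}$ on $Y\setminus\Omega$, where
$\tau\in b$;
\item[(S2)] $g\le A(\omega)\vee\bar g$ for some $\omega\in\Omega$, called a
\emph{witness} of the task;
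\item[(S3)] $gA(\omega)\le\bar g$ for all $\omega\in\Omega\setminus b$.
\end{enumerate}

\begin{lemma}\label{le:served}
If $T'$ is equivalent to $T$, then every task is served by an antecedent
of~$T'$.
\end{lemma}
\begin{proof}
Given $\langle g,b,c\rangle$, take $\tau\in b$ and put
$W=b\cup\bar g\Omega\cup gZ_{\tau,c}$. Since $b\ne\Omega$, we have
$g\Omega\nsubseteq W$. Thus $W$ is not a model of~\eqref{eq:mainf}, and there
are $A\I B\in T'$ and $k\in K$ with $kA\subseteq W$ and $kB\nsubseteq W$. As
$A\cup\Omega$ is a model of $T$, we have $B\subseteq A\cup\Omega$. Therefore
$k\Omega\nsubseteq W$, and $g\le k$ by~\eqref{eq:bar}. Hence $gA\subseteq W$,
which gives (S3).

Let $kA\cup\bar g\Omega\subseteq X\subseteq W$. Then $X$ is not a model of
$A\I B$. So $X$ violates~\eqref{eq:model} for some multiplier $j\in K$ and some
formula of $T$, indexed by an element $\omega\in\Omega$. All consequents in $T$
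are contained in $\Omega$, so $j\nleq\bar g$. Thus $g\le j\le X(\omega)$.
Taking $X=kA\cup\bar g\Omega$, we obtain (S2).

Now take $X=kA\cup\bar g\Omega\cup b$. From $g\le W(\omega)$ we get
$\omega\in b$. Suppose that the violated formula is~\eqref{eq:aux} for $\omega$
and a type $h$. If $g\nleq h$ or $g=h$, its consequent is contained in $X$. If
$g<h$, then $g\le j\bar h$, and so $g\Omega\subseteq j\bar h\Omega\subseteq W$.
Both are impossible. Hence the formula is~\eqref{eq:mainf} for $\omega$ and
some $c'$. On $Y\setminus\Omega$ we then have
$gZ_{\omega,c'}\subseteq kA\subseteq gZ_{\tau,c}$. This forces $c'=c$. Since
$\omega\in b$, both inclusions are equalities. Multiplying by $g$ gives (S1).
\end{proof}

\begin{lemma}\label{le:two}
Let $A$ serve $\langle g,b,c\rangle$ with a witness $\omega$, and let it also
serve $\langle h,b',c'\rangle$.
\begin{enumerate}
\item[\rm(i)] If $h=g$ or $h\prec g$, then $\omega\in b\cap b'$.
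\item[\rm(ii)] If $m\le g$ and $m\le h$ for a type $m$, then $c=c'$ and
$mZ_\tau=mZ_{\tau'}$ for $\tau\in b$ and $\tau'\in b'$.
\end{enumerate}
In particular, $A$ serves at most one task of each type.
\end{lemma}
\begin{proof}
If $h=g$ and $\omega\notin b'$, then $g=gg\le gA(\omega)\vee\bar g\le\bar g$,
which is false. The same argument shows $\omega\in b$. Let $h\prec g$, and take
primes $p\le q$ of $L$ with $\hat p=h$ and $\hat q=g$. We have
$q\le A(\omega)\vee\bar g$ and, by~\eqref{eq:bar}, $q\nleq\bar g$.
Lemma~\ref{le:prime} gives $q\le A(\omega)$, so $p=pp\le hA(\omega)$. Since
$p\nleq\bar h$, condition (S3) yields $\omega\in b'$. For (ii), multiply both
instances of (S1) by $m$ and use $m\ne0$.
\end{proof}

All three obstructions to tameness will encode the same packing problem. By a
triangle of a multigraph we mean a set of three edges forming a cycle.

\begin{lemma}\label{le:tri}
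There is $\delta>0$ such that the following problem is NP-hard. Given a
tripartite multigraph with parts $V_1,V_2,V_3$, with $n\ge2$ edges between each
two parts, and with every edge in a triangle, distinguish whether the maximum
number of edge-disjoint triangles is $n$ or at most $(1-\delta)n$.
\end{lemma}
\begin{proof}
Take an instance from Theorem~\ref{th:known}(ii) with $m\le\kappa t$ triples.
For each element $x$, create vertices $x'\in V_1$, $x''\in V_3$ and an
\emph{element edge} $x'x''$. For each triple $\theta=\langle x_1,x_2,x_3\rangle$,
add three new \emph{links} $x_1''x_2'$, $x_2''x_3'$, $x_3''x_1'$ and a vertex
$\theta\in V_2$ adjacent to the six vertices $x_i',x_i''$. Finally, add
$w_1,w_2,w_3\in V_2$. Join $w_i$ to $x''$ for $x\in U_i$ and to $x'$ for
$x\in U_{i+1}$, with indices modulo $3$. Then $n=3t+3m$, and every edge lies in
a triangle.

Suppose that there are $t$ disjoint triples. Let them form triangles with their
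element edges, and let their links form triangles with $w_1,w_2,w_3$. Let the
other triples form triangles with their own links. Every edge is used exactly
once.

Conversely, take $n-\Delta$ edge-disjoint triangles. They miss $\Delta$ edges
between each two parts. Hence at most $\Delta$ triples lie in fewer than three
of the triangles, and these triples use at most $2\Delta$ element edges. At
most $\Delta$ element edges are unused, and none forms a triangle with any
$w_i$. The neighbours of a triple induce a hexagon, possibly with parallel
links, so a triple lying in three of the triangles uses all its element edges
or none. Thus at least $t-\Delta$ triples use all their element edges, and
these triples are disjoint. In the negative case we get
$\Delta\ge\eta t\ge\eta n/(3+3\kappa)$.
\end{proof}

\begin{theorem}\label{th:hard}
If $\pair$ is not tame, there is $\varepsilon>0$ such that approximating
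$\mu(T)$ within $1+\varepsilon$ is NP-hard.
\end{theorem}
\begin{proof}
Take a multigraph from Lemma~\ref{le:tri}. Let $\Omega$ be its set of triangles
and $E_i$ its set of edges avoiding $V_i$. Each active type will receive a
\emph{colour} $i\in\{1,2,3\}$. Its blocks are the sets of triangles through a
common edge of $E_i$, so each of its tasks has an associated edge. Some types
$m$ will be \emph{marked} by an index $i(m)\in\{1,2,3\}$, subject to the rule
that no active $g\ge m$ has colour $i(m)$. Let $\Sigma$ consist of the pairs
$\langle m,v\rangle$ with $m$ marked and $v\in V_{i(m)}$, and put
\[
Z_\tau(m,v)=\begin{cases}1,&\text{if $v$ is a vertex of $\tau$,}\\
\bar m,&\text{otherwise.}\end{cases}
\]
For active $g$, the value $gZ_\tau(m,v)$ depends only on $b_g(\tau)$. Indeed,
if $m\le g$, the edge of the block determines the vertex of $\tau$ in
$V_{i(m)}$. If $m\nleq g$, then $g\le\bar m$ and the value is always $g$. Since
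$m\bar m\ne m$, Lemma~\ref{le:two}(ii) gives:
\begin{itemize}
\item[$(\dagger)$] If $A$ serves tasks of types $g,h\ge m$ and $m$ is marked,
then their edges have the same end in $V_{i(m)}$.
\end{itemize}

We choose the colours and marks, and designate three active types, so that the
following holds. If $A$ serves a task of every active type, then these tasks
have the same index $c$, and the edges of the three designated types form a
triangle.

\emph{Case 1: (T1) fails.} Let $f_1,f_2\prec e$ be distinct. The active and
designated types are $e,f_1,f_2$, with colours $1,2,3$. No type is marked. By
Lemma~\ref{le:two}(i), a witness of the task of type $e$ is a triangle
containing all three edges.

\emph{Case 2: (T2) fails.} Take a crown. The active types are $g_1,\dots,g_s$,
with colours $1,2,3,3,\dots,3$, and $g_1,g_2,g_3$ are designated. Mark
$m_1,\dots,m_s$ by $3,1,2,2,\dots,2$. The marked types below $g_j$ are
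$m_{j-1}$ and $m_j$, so the rule is respected. By $(\dagger)$, the edges of
$g_1,g_2$ share their end in $V_3$, those of $g_2,g_3$ their end in $V_1$, and
those of $g_3,\dots,g_s,g_1$ their end in $V_2$.

\emph{Case 3: (T3) fails.} There are a type $f$ and a path $h_0,\dots,h_s$ of
distinct types in the comparability graph of $J\setminus\dn f$, with $s\ge1$,
$f\prec h_0$, and $f\prec h_s$. The active types are $h_0,\dots,h_{s-1}$ with
colour $1$, $f$ with colour $2$, and $h_s$ with colour $3$. We designate
$h_0,f,h_s$ and mark every $h_j$ by $2$. The rule is respected because
$h_j\nleq f$. By $(\dagger)$ applied along the path, the edges of $h_0$ and
$h_s$ share their end in $V_2$. By Lemma~\ref{le:two}(i), the edges of $h_0$
and $f$ lie in a common triangle, so they share their end in $V_3$. Likewise,
those of $h_s$ and $f$ share their end in $V_1$.

In each case, the active types are connected through common lower bounds in
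$J$. Hence the indices $c$ agree by Lemma~\ref{le:two}(ii).

Put $N=\lceil2r^2|\Omega|/\delta\rceil$. Since $|\Omega|\le n^3$, the theory
$T$ can be built in polynomial time. If there are $n$ edge-disjoint triangles,
they use every edge, and Lemma~\ref{le:yes} gives
\[
\mu(T)\le r|\Omega|+Nn\le Nn\bigl(1+\tfrac{\delta}{2r}\bigr).
\]
Suppose instead that there are at most $(1-\delta)n$ edge-disjoint triangles.
Take a minimal theory equivalent to $T$, and assign each task to one formula
whose antecedent serves it (Lemma~\ref{le:served}). The $Nn$ tasks of an active
type go to distinct formulas. Therefore at least $Nn-r(\mu(T)-Nn)$ formulas
receive a task of every active type. Each of them determines an index $c$ and a
triangle. Triangles with the same index are edge-disjoint, because each task
was assigned only once. Thus $Nn-r(\mu(T)-Nn)\le N(1-\delta)n$, i.e.,
\[
\mu(T)\ge Nn\bigl(1+\tfrac{\delta}{r}\bigr).
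\]
The ratio of the two bounds is a constant greater than $1$.
\end{proof}

We can now state the classification.

\begin{theorem}[dichotomy]\label{th:main}
Fix a finite residuated lattice $\LL$ and a hedge ${}^*$.
\begin{enumerate}
\item[\rm(i)] If $\pair$ is tame, every theory can be transformed into an
equivalent minimal one in polynomial time.
\item[\rm(ii)] Otherwise, deciding whether $\mu(T)$ is at most a given number
is NP-complete, and approximating $\mu(T)$ within $1+\varepsilon$ is NP-hard
for some $\varepsilon>0$ depending on $\pair$. An equivalent theory with at
most $(1+\ln r)\mu(T)$ formulas can still be found in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:tame} gives (i), and the reduction in Theorem~\ref{th:hard}
gives both hardness claims. The decision problem is in NP because equivalence
can be tested by computing closures. A compatible set has at most one member of
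each type. Thus there are at most $(|T|+1)^r$ compatible sets, each of size at
most $r$, and they can be listed in polynomial time.
Theorem~\ref{th:known}(iii), Corollary~\ref{co:crit}, and
Theorem~\ref{th:cover} yield the last claim.
\end{proof}

Tameness takes a simple form in the following cases.

\begin{corollary}\label{co:cases}
Let $\LL$ be a finite residuated lattice.
\begin{enumerate}
\item[\rm(i)] With globalization, $\LL$ is tame.
\item[\rm(ii)] With the identity, $\LL$ is tame iff each prime of $L$ has at
most one prime strictly below it.
\item[\rm(iii)] If $\LL$ is a product of \L ukasiewicz chains, e.g., a Boolean
algebra, then $\pair$ is tame iff $J$ has no crown.
\item[\rm(iv)] If $\LL$ is a chain, then $\pair$ is tame iff ${}^*$ has at most
two non-zero idempotent fixed points.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $J=\{1\}$. In (ii), $\prec$ coincides with $<$, so the stated condition
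is (T1). It implies (T2), since each $g_j$ in a crown has two types strictly
below it. It also implies (T3), since any type $e>f$ is then isolated in
$J\setminus\dn f$. In (iii), the primes of $L$ are the unit vectors. They are
pairwise incomparable, so $\prec$ is empty. In (iv), the types are the non-zero
idempotents of $K$. They are primes of $L$ as well, so $\prec$ coincides with
$<$. Thus (T1) means $r\le2$, which makes (T2) and (T3) trivial.
\end{proof}

Finally, the ratio $1+\ln r$ has the right order of magnitude on chains.

\begin{theorem}\label{th:log}
There are absolute constants $r_0$ and $C_1$ such that the following holds
unless $\mathrm P=\mathrm{NP}$. For any finite residuated chain with a hedge
having $r\ge r_0$ non-zero idempotent fixed points, no polynomial-time
algorithm transforms every theory $T$ into an equivalent one with at most
$(\frac12\ln r-C_1\ln\ln r)\,\mu(T)$ formulas.
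\end{theorem}
\begin{proof}
Let $\Delta=\lfloor\sqrt{r-1}\rfloor$. Take a graph with vertex set $V$,
maximum degree at most $\Delta$, and domination number $s$. As
$r\ge\Delta^2+1$, we can greedily colour $V$ by types so that distinct vertices
at distance at most $2$ get different colours. Put $\Omega=V\cup\{o\}$ with a
new element $o$, $\Sigma=\emptyset$, and $N=r|\Omega|$. The $g$-blocks are the
closed neighbourhoods of the vertices of colour $g$, which are disjoint, and
the rest of $\Omega$. A dominating set together with $o$ intersects all blocks,
so $\mu(T)\le N(s+2)$ by Lemma~\ref{le:yes}.

Let $T'$ be equivalent to $T$. The types are linearly ordered by $\prec$. By
Lemma~\ref{le:two}, all tasks served by one antecedent have the same index, and
a witness of the task of the greatest type lies in all their blocks. For some
$c$, at most $|T'|/N$ antecedents serve tasks with index $c$. Take one such
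witness for each of them. By Lemma~\ref{le:served}, those witnesses which
differ from $o$ form a dominating set. They can be found in polynomial time
by testing (S1)--(S3).

An algorithm with ratio $\lambda$ thus yields a dominating set of size at most
$\lambda(s+2)$. This is at most $(\lambda+1)s$ if $s\ge2\lambda$, and smaller
$s$ are handled by exhaustive search because $\lambda$ is a constant. Now apply
Theorem~\ref{th:known}(iv), noting that $\ln\Delta=\frac12\ln r-O(1)$.
\end{proof}

\begin{remark}
If $r=1$, compatible sets have at most one member. Then the formulas $P\I[P]$,
with $P$ ranging over the pseudo-models, form a canonical minimal theory. This
covers globalization, where we recover the known basis~\cite{BV}, and every
hedge on a finite \L ukasiewicz chain. The algorithm of Theorem~\ref{th:tame}
remains polynomial when a tame pair is given by its tables as a part of the
input. We make no such claim for the approximation algorithm, whose exponent
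depends on $r$. Nor do we improve the quadratic running time of~\cite{Vy14} for
globalization.
\end{remark}

\subsubsection*{Conclusion}

Over finite residuated lattices, and unless $\mathrm P=\mathrm{NP}$, sets of
graded attribute implications can be minimized in polynomial time exactly when
the structure of degrees and the hedge satisfy (T1)--(T3). This answers, for
finite structures, the question about arbitrary hedges raised in~\cite{Vy14}.
For non-tame pairs which are not chains, our results leave the best
approximation ratio between $1+\varepsilon$ and $1+\ln r$. Closing this gap and
treating infinite structures of degrees remain topics for further work.

\end{document}
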